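# Reweighted Low-Rank Factorization: Sharp Exactness Conditions and Equivalence of Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract—** Reweighted low-rank factorization replaces a penalty $\sum_i g(\sigma_i(X))$ by weighted Frobenius norms of small factors. We determine when this replacement is exact, for positive weights, two or more factors, and any width $2\le r\le\min\{n_1,n_2\}$. If the weights are computed from the factors and $g$ is continuous, it is exact precisely when $g(e^t)$ is convex. For the weights of Chen, Jiang, Liu and Haardt this means $p\ge1/5$, so their theorem, stated for all $0<p\le1$, fails below that value. If the weights are computed from the product, the replacement is exact precisely when $g$ is nondecreasing, which covers $0\le p\le1$. Whenever it is exact, every non-optimal factorization admits quadratic descent with its product held fixed. For the weights of Chen et al. in these ranges, and more generally under monotonicity or strict convexity, the factorized and rank-constrained models therefore have corresponding local minimizers for every loss. The results extend to third-order tensors.

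**Index Terms—** Low-rank recovery, matrix and tensor factorization, reweighted nuclear norm, local minimizers, Horn's problem.

## I. INTRODUCTION

Low-rank models restore an image by penalizing its singular values. Evaluating such a penalty on the full image is expensive, so the image is often written as $X=UV$ and the penalty is moved to the factors. This step should preserve the value of the penalty. Since the new problem is solved by local methods, it should also create no new local minimizers.

For the nuclear norm, the classical factor penalty is $\frac12(\|U\|_F^2+\|V\|_F^2)$, used for image problems in [2]. Shang et al. [3] treat the Schatten exponents $1/2$ and $2/3$, and Xu et al. [4] treat all exponents and several factors. Chen et al. [1] use the reweighted norms of [5], whose subproblems have closed-form solutions. Their Theorem 1 states that, for $0<p\le1$ and $\operatorname{rank}X\le r$,
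$$\sum_i c\,(\sigma_i(X)+\epsilon)^{p-1}\sigma_i(X)=\min_{UV=X}\frac12\sum_i w_i\big(\sigma_i(U)^2+\sigma_i(V)^2\big),\tag{1}$$
where $w_i=c(\sigma_i(U)\sigma_i(V)+\epsilon)^{p-1}$ and $c,\epsilon>0$. Their Corollary 1 transfers global minimizers.

Local minimizers are known to correspond for the unweighted Frobenius penalty, with two factors [6] or more [7]. Valtonen Örnhag et al. [8] factorize every concave nondecreasing penalty through column norms. Unlike (1), their formula needs no singular value decomposition (SVD). Their local results, however, assume a particular penalty and rank-deficient factors in SVD form, and they note that the factor penalty can exceed the original one at a local minimizer. The Schatten-$p$ result of Giampouras et al. [9] also assumes rank-deficient factors in SVD form. Our contributions are the following.

1. We characterize the weight functions for which an identity of type (1) holds. In particular, for $r\ge2$, identity (1) holds for all $X$ if and only if $p\ge1/5$. Computing the weights from $UV$ makes it valid for every nondecreasing penalty with positive weights.
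2. We strengthen the identity to a descent theorem. Whenever it holds for all $X$, no factorization above the minimum is even a second-order critical point.
3. Under the monotonicity or strict convexity condition of Section III, we prove a two-way correspondence of local minimizers with the rank-constrained model. The loss is arbitrary, no form is assumed for the factors, and singular values may repeat or vanish. This covers the $\ell_1$, deep prior and tensor models of [1].

The descent theorem uses the convex cone formed by the logarithmic singular values of factors and their product. Its convexity is due to Klyachko [10], and to Alekseev, Meinrenken and Woodward [11] for real matrices. We need to realize nearby points of this cone by nearby real factors, uniformly in their condition numbers, and we prove such an estimate below. Square-root estimates of this kind are known for the Schur–Horn map [12], [13]. The role of openness in transferring local minimizers is explained in [14].

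Section II sets up the models and Section III states the theorems. Section IV specializes them to the weights of [1], Section V gives examples, and Section VI concludes. The remaining proofs form the Supplementary Material.

*Notations—* Matrices are real unless stated otherwise. The vector $\sigma(A)$ lists the $r$ largest singular values in nonincreasing order. The norm $\|\cdot\|$ is spectral for matrices and Euclidean for vectors and tuples, and $\odot$ is the entrywise product.

## II. PROBLEM FORMULATION

### A. Single Channel Models

Fix $L\ge2$ and $2\le r\le\min\{n_1,n_2\}$. A *factorization* of $X$ is a tuple $\mathbf U=(U_1,\dots,U_L)$ with $U_1\cdots U_L=X$, where $U_1$ is $n_1\times r$, $U_L$ is $r\times n_2$, and the other factors are $r\times r$. It is *balanced* if
$$U_j=O_{j-1}\Sigma^{1/L}O_j^T,\qquad \Sigma=\operatorname{diag}\sigma(X),\tag{2}$$
for some matrices $O_0,\dots,O_L$ with $r$ orthonormal columns.

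Given $w:[0,\infty)\to(0,\infty)$, put $g(s)=s\,w(s)$ and $\phi(t)=g(e^t)$, and define
$$\|X\|_{w,*}=\sum_i g(\sigma_i(X)),\qquad \Phi(\mathbf U)=\frac1L\sum_{j=1}^L\sum_{i=1}^r w_i\,\sigma_i(U_j)^L .$$
We consider two ways to allocate the weights.

- **Factor rule:** $w_i=w(s_i)$, where $s_i=\prod_j\sigma_i(U_j)$. With this rule we always assume that $g$ is continuous on $[0,\infty)$.
- **Product rule:** $w_i=w(\sigma_i(U_1\cdots U_L))$.

Identity (1) uses the factor rule with $L=2$.

Let $\lambda>0$, and let $\ell(X,\theta)\in\mathbb R\cup\{+\infty\}$ be any loss, with an optional Euclidean parameter $\theta$. We compare
$$\min_{\operatorname{rank}X\le r,\ \theta}\ \lambda\|X\|_{w,*}+\ell(X,\theta)\tag{3}$$
with
$$\min_{\mathbf U,\ \theta}\ \lambda\Phi(\mathbf U)+\ell(U_1\cdots U_L,\theta).\tag{4}$$
The robust model of [1] has $\ell=\|M\odot(X-Y)\|_1$, with observation $Y$ and binary mask $M$. Its deep prior model sets $\ell=+\infty$ unless $X$ equals the network output $f_\theta(X_0)$.

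Only points of finite objective value are considered. A point $x$ is *second-order critical* for a function $f$ if
$$\liminf_{x'\to x}\frac{f(x')-f(x)}{\|x'-x\|^2}\ge0 .$$
Every local minimizer has this property. For $C^2$ functions it means zero gradient and positive semidefinite Hessian.

### B. Multichannel Models

For $\mathcal X\in\mathbb R^{n_1\times n_2\times n_3}$, let $\bar X^{(l)}$ be the frontal slices after the discrete cosine transform along the third mode. Tensor products are computed by multiplying these slices, and the tubal rank is $\max_l\operatorname{rank}\bar X^{(l)}$. As in [1], both penalties are averages over the slices. A tensor factorization is *balanced* if it is balanced in every slice.

## III. FACTORIZATION THEOREMS

### A. Factorization for Single Channel Models

**Theorem 1.**

1. The identity
$$\|X\|_{w,*}=\min_{U_1\cdots U_L=X}\Phi(\mathbf U)\quad\text{for all $X$ of rank at most $r$}\tag{5}$$
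holds for the factor rule if and only if $\phi$ is convex. It holds for the product rule if and only if $g$ is nondecreasing.

2. Assume (5), and let $\mathbf U$ be a factorization of $X$ with $\Phi(\mathbf U)>\|X\|_{w,*}$. There are $K,\kappa>0$ and, for all small $t>0$, factorizations $\mathbf U(t)$ of the same $X$ with
$$\|\mathbf U(t)-\mathbf U\|\le K\sqrt t,\qquad \Phi(\mathbf U(t))\le\Phi(\mathbf U)-\kappa t.\tag{6}$$

3. Assume (5). For the product rule, its minimizers are exactly the balanced factorizations. For the factor rule, this is true for every $X$ if and only if $\phi$ is strictly convex.

*Proof:* See Supplement B. ∎

Call the weights *admissible* if they follow the product rule with $g$ nondecreasing, or the factor rule with $\phi$ strictly convex.

**Corollary 1.** Let the weights be admissible.

1. Every second-order critical point of (4) has balanced factors.
2. A point $(\mathbf U,\theta)$ is a local (respectively global) minimizer of (4) if and only if $\mathbf U$ is balanced and $(U_1\cdots U_L,\theta)$ is a local (respectively global) minimizer of (3).
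3. Suppose also that $\ell=\ell(X)$ is $\beta$-Lipschitz in the nuclear norm and that $\lambda\liminf_{s\downarrow0}w(s)>\beta$. Then the products of local minimizers of (4) remain local minimizers when the rank constraint is removed from (3).

*Proof:* See Supplement C. ∎

For the unweighted Frobenius penalty, first-order stationarity already forces balance [7]. That argument is unavailable here, because Section V-C exhibits unbalanced stationary points at $p=1/2$.

### B. Factorization for Multichannel Models

**Theorem 2.** Theorem 1 holds for third-order tensors, with rank replaced by tubal rank.

**Corollary 2.** For admissible weights, statements 1 and 2 of Corollary 1 hold for tensors, including losses that couple the channels.

*Proof:* See Supplement C. ∎

## IV. MODEL ANALYSIS

### A. The Range of $p$

The weights of [1] are the case $\gamma=1$ of the following family.

**Proposition 1.** Let $w(s)=c(s^\gamma+\epsilon^\gamma)^{(p-1)/\gamma}$ with $c,\epsilon,\gamma>0$ and $0\le p\le1$. The product rule is always admissible. The factor rule is admissible if $p\ge\gamma/(\gamma+4)$, and otherwise (5) fails.

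*Proof:* With $u=(e^t/\epsilon)^\gamma$, differentiation gives
$$\frac{\phi'}{\phi}=\frac{1+pu}{1+u},\qquad \frac{\phi''}{\phi}=\frac{(1-pu)^2+\big(4p-\gamma(1-p)\big)u}{(1+u)^2}.\tag{7}$$
Hence $g$ is increasing. If $4p\ge\gamma(1-p)$, then $\phi''\ge0$ with at most one zero, so $\phi$ is strictly convex. Otherwise $\phi''<0$ at $u=1/p$, or at large $u$ if $p=0$. Apply Theorem 1. ∎

The threshold for (1) is therefore $p=1/5$. Below it, one can keep the penalty and use the product rule. For $p>0$, one can instead keep the factor rule and take $\gamma\le4p/(1-p)$.

The loss $\|M\odot(X-Y)\|_1$ has $\beta\le\sqrt{n_1n_2}$. The grayscale matrix model of [1] uses $n_1=n_2=256$, $\lambda=160$, $c=1$, $\epsilon=10^{-8}$ and $p=1/2$. Thus $\lambda w(0)=1.6\times10^6>256$, and all of Corollary 1 applies to it.

### B. Complexity

For $L=2$, thin QR decompositions $U=Q_1R_1$ and $V^T=Q_2R_2$ give $\sigma(UV)=\sigma(R_1R_2^T)$. Both rules therefore cost $O((n_1+n_2)r^2)$. If $w$ is nonincreasing, both give $w_1\le\dots\le w_r$, so the closed-form update for frozen weights [1, Lemma 1] remains available. Our results concern the objectives, and we make no claim about the limits of a particular solver.

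## V. EXAMPLES

This section uses the factor rule with $L=2$ and $\gamma=1$.

### A. Failure of the Identity

Take $p=0.1$, $U=\sqrt\epsilon\operatorname{diag}(9,1)$ and $V=\sqrt\epsilon\operatorname{diag}(1,9)$. Then
$$\Phi=c\epsilon^{0.1}(81\cdot82^{-0.9}+2^{-0.9})\approx2.071\,c\epsilon^{0.1},$$
whereas $\|UV\|_{w,*}=18\cdot10^{-0.9}c\epsilon^{0.1}\approx2.266\,c\epsilon^{0.1}$. By (7), for fixed $p>0$ the nonconvexity is confined to singular values of order $\epsilon$.

### B. Failure of the Transfer of Minimizers

Corollary 1 of [1] also fails for every $0<p<1/5$. Take $n_1=n_2=r=2$ and $y>0$ with $\phi''(\log y)<0$. Let $Y=yI$, let $M$ hide only entry $(1,2)$, and use $\ell(X)=\|M\odot(X-Y)\|_1$.

A small nonzero hidden entry costs no loss and gives singular values $ye^{\pm b}$ with small $b>0$. This lowers the penalty, so $Y$ is not a local minimizer of (3).

Put $m(D)=\min_{s_1s_2=D}(g(s_1)+g(s_2))$, and let $(u,v)$ attain $m_*=m(y^2)$. The factors $\operatorname{diag}(\sqrt u,\sqrt v)$ and $\operatorname{diag}(\sqrt v,\sqrt u)$ have product $Y$ and objective value $\lambda m_*$.

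Suppose a competitor with product $X$ has a smaller value. Then $g(\|X\|)\le\Phi<m_*$, so $X$ is bounded independently of $\lambda$. Hence $D=|\det X|$ satisfies $|D-y^2|\le B\ell(X)$ with $B$ independent of $\lambda$. Since $g$ increases and $w$ decreases, rescaling $(s_1,s_2)$ gives
$$\Phi\ge m(D)\ge m_*\min\{1,D/y^2\}\ge m_*\big(1-B\ell(X)/y^2\big).$$
This is a contradiction when $\lambda\le y^2/(Bm_*)$. For such $\lambda$, a global minimizer of (4) has a product that is not even a local minimizer of (3).

### C. Unbalanced Stationary Points

Take $p=1/2$ and $n_1=n_2=r=3$. By (7), $0<3\phi''(t_0)<\phi(t_0)$ for large $t_0$. In terms of the logarithmic singular values $a_i,b_i$ of the factors,
$$\Phi=\sum_i\psi(a_i,b_i),\qquad \psi(a,b)=\phi(a+b)\cosh(a-b).$$
For small $\eta>0$, the inverse function theorem gives three points $(a_i,b_i)$ near $(t_0/2,t_0/2)$ at which $\nabla\psi-\phi'(t_0)(1,1)$ equals $\eta(1,0)$, $\eta(-1,1)$ and $\eta(0,-1)$, respectively. Up to $O(\eta^2)$,
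$$a+b=t_0(1,1,1)+\frac{\eta\,(1,0,-1)}{2\phi''(t_0)},\qquad a-b=\frac{\eta\,(1,-2,1)}{2\phi(t_0)}.$$
Thus $a$ and $b$ are strictly decreasing, and $a\ne b$.

Set $U=\operatorname{diag}(e^{a_1},e^{a_2},e^{a_3})$ and $V=\operatorname{diag}(e^{b_2},e^{b_3},e^{b_1})$. With cyclic indices, $\partial_a\psi(a_i,b_i)=\partial_b\psi(a_{i+1},b_{i+1})$. Therefore $\Phi(UG,G^{-1}V)$ is stationary at $G=I$, although $(U,V)$ is not balanced. The second-order hypothesis in Corollary 1 cannot be weakened to a first-order one.

## VI. CONCLUSION

Reweighted factorization is exact precisely when $g(e^t)$ is convex for the factor rule, and precisely when $g$ is nondecreasing for the product rule. For admissible weights it also preserves the local minimizers of the rank-constrained model, whatever the loss. For the matrix and tensor models of [1], these conclusions hold with the original weights when $p\ge1/5$, and with product weights when $0\le p\le1$.

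## SUPPLEMENTARY MATERIAL

### A. Realizing Nearby Singular Values

For $\mathbf U\in\mathcal G=GL_r(\mathbb R)^L$, put $U_0=U_1\cdots U_L$ and $z(\mathbf U)=(a_0;a_1,\dots,a_L)$, where $a_j=\log\sigma(U_j)$. The set $\mathcal H=z(\mathcal G)$ lies in the hyperplane $Z$ given by $\sum_i a_{0i}=\sum_{j\ge1}\sum_i a_{ji}$. In Lemma 1 and its proof, the constants $C$ depend only on $r$ and $L$.

**Lemma 1.** The set $\mathcal H$ is a convex cone, invariant under permutations of $a_1,\dots,a_L$. If $\mathbf U\in\mathcal G$, $z'\in\mathcal H$ and $\delta=\|z'-z(\mathbf U)\|\le1$, then some $\mathbf U'\in\mathcal G$ satisfies
$$z(\mathbf U')=z',\qquad \|U_j'-U_j\|\le C\sqrt\delta\,\|U_j\|\quad(1\le j\le L).$$

The first assertion is known [10], [11], and is reproved along the way. Locating critical values on hyperplanes and deriving inequalities from Schubert intersections are classical ideas in Horn's problem; see [15].

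*Proof:* Write linear forms on $Z$ as
$$h_\alpha(z)=\sum_{j\ge1}\langle\alpha_j,a_j\rangle-\langle\alpha_0,a_0\rangle .$$
A *Horn form* is one whose $\alpha_j$ are the indicator vectors of sets $I_0,\dots,I_L$ of a common size $1\le k<r$. Its kernel is a *wall*. Complementing the sets negates the form.

A point is *simple* if every $a_j$ is strictly decreasing, and *regular* if it is also on no wall. We apply the same words to tuples through $z$. Put $\mu(z)=\min\{1,\min_h|h(z)|\}$, where $h$ runs over the Horn forms. Let $\mathcal C\supseteq\mathcal H$ be the polyhedral cone in $Z$ defined by the ordering of each $a_j$ and by those Horn inequalities $h\ge0$ that hold on $\mathcal H$.

*Step 1: Two formulas.* For a real or complex subspace $T$ with orthonormal basis $O$, let $v(A,T)=\frac12\log\det(O^*A^*AO)$. Then
$$v(AB,T)=v(A,BT)+v(B,T).$$
Suppose that, in the right singular basis of $A$, a real subspace $T$ is the graph of $Q=(Q_{mi})_{m\notin I,\,i\in I}$ over the coordinates in $I$. In the left singular basis, $AT$ is the graph of $Q'_{mi}=Q_{mi}\sigma_m/\sigma_i$, and
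$$v(A,T)=\sum_{i\in I}\log\sigma_i+\frac12\log\frac{\det(\mathrm{Id}+Q'^TQ')}{\det(\mathrm{Id}+Q^TQ)}.\tag{8}$$

Now let $\mathbf U$ be simple, with SVDs $U_j=P_j\Sigma_jR_j^T$ for $0\le j\le L$. Define
$$A_j=P_j\operatorname{diag}(\alpha_j)P_j^T,\qquad B_j=R_j\operatorname{diag}(\alpha_j)R_j^T,$$
and set $\Gamma_0=A_0$ and $\Gamma_j=U_j^{-1}\Gamma_{j-1}U_j$. Then $\Gamma_L=B_0$. The derivative of $\langle\alpha_j,a_j\rangle$ is $\operatorname{tr}(B_jU_j^{-1}\dot U_j)$. For $\dot U_j=E_jU_j+U_jF_j$, $1\le j\le L$, we obtain
$$h_\alpha(\dot z)=\sum_{j=1}^L\Big[\operatorname{tr}\big((A_j-\Gamma_{j-1})E_j\big)+\operatorname{tr}\big((B_j-\Gamma_j)F_j\big)\Big].\tag{9}$$
Denote the linear map $(E_j,F_j)_j\mapsto\dot z$ by $\mathcal D$.

*Step 2: At a regular tuple, $\mathcal D$ maps onto $Z$ and its pseudoinverse satisfies $\|\mathcal D^\dagger\|\le C\mu^{-1/2}$.*

Adding one constant to all entries of $\alpha$ does not change $h_\alpha$. We may therefore normalize a nonzero form so that $\alpha_{01}=0$ and $\max|\alpha_{ji}|=1$. Let $\tau$ be the largest norm among the matrices $A_j-\Gamma_{j-1}$ and $B_j-\Gamma_j$, $j\ge1$. By (9), $\|\mathcal D^*h_\alpha\|\ge\tau$. It suffices to prove $\mu\le C\tau^2$ when $\tau$ is below a constant depending on $r,L$.

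Each $\Gamma_j$ has spectrum $\alpha_0$, and $B_j$ is symmetric. The Bauer–Fike theorem and continuity of eigenvalues match the entries of $\alpha_j$ with those of $\alpha_0$ to within $2r\tau$. For small $\tau$, the vector $\alpha_0$ thus contains both $0$ and an entry of modulus at least $1/2$. Its entries leave a gap of length at least $1/(2r)$. Let $\nu$ be the midpoint of that gap. All $\alpha_{ji}$ are at distance at least $1/(8r)$ from $\nu$, and the sets $I_j=\{i:\alpha_{ji}>\nu\}$ have a common size $1\le k<r$.

Let $S_j$ be the spectral subspace of $\Gamma_j$ for the eigenvalues above $\nu$. Then $U_jS_j=S_{j-1}$. Compare spectral projectors by integrating resolvents over the circle with diameter $[\nu,2]$. This shows that $S_j$ and $S_{j-1}$ are graphs of norm at most $C\tau$ over $I_j$, in the right and left singular bases of $U_j$, respectively. By (8),
$$\Big|v(U_j,S_j)-\sum_{i\in I_j}a_{ji}\Big|\le C\tau^2 .$$
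Since $\Gamma_L=B_0$, we also have $\sum_{j\ge1}v(U_j,S_j)=v(U_0,S_L)=\sum_{i\in I_0}a_{0i}$. The Horn form of these sets therefore has modulus at most $C\tau^2$.

*Step 3: If a Horn form $h$ vanishes at a simple tuple $\mathbf U$ and $h\circ z\ge0$ near $\mathbf U$, then $h\ge0$ on $\mathcal H$.*

Here (9) vanishes, so $A_j=\Gamma_{j-1}$ and $B_j=\Gamma_j$ for $j\ge1$. Put $W_j=U_{j+1}\cdots U_L$ and $S=\operatorname{range}B_0$. For $j\ge1$, the space $W_jS$ is spanned by the right singular vectors of $U_j$ indexed by $I_j$. On the Grassmannian of $k$-planes, define
$$f_j(T)=v(U_j,W_jT)\quad(j\ge1),\qquad f_0(T)=v(U_0,T)=\sum_{j\ge1}f_j(T).$$
By (8), $S$ is critical for every $f_j$. In the corresponding graph coordinates, the Hessian is the nondegenerate form
$$H_j(Q)=\sum_{i\in I_j,\ m\notin I_j}\Big(\frac{\sigma_m(U_j)^2}{\sigma_i(U_j)^2}-1\Big)Q_{mi}^2.\tag{10}$$

Replace $U_j$ by $G_{j-1}U_jG_j^{-1}$, where $G_j=\mathrm{Id}+tE_j$ and $E_L=0$. For $j\ge1$, the function $f_j$ changes by $t(\chi_{j-1}-\chi_j)+O(t^2)$, where $\chi_j(T)=\operatorname{tr}(E_j\operatorname{Proj}_{W_jT})$. For $j<L$, the differential $d\chi_j(S)$ is arbitrary. Hence the covectors $\xi_j=d(\chi_{j-1}-\chi_j)(S)$, $j\ge1$, can be chosen freely. Put $\xi_0=\sum_{j\ge1}\xi_j$.

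The perturbed function $f_j^t$ has a unique critical point near $S$, with value
$$\sum_{i\in I_j}a_{ji}(t)=f_j^t(S)-\tfrac12t^2H_j^{-1}(\xi_j)+O(t^3).$$
Since $f_0^t=\sum_{j\ge1}f_j^t$ and $h\circ z\ge0$ near $\mathbf U$, we conclude that
$$H_0^{-1}(\xi_0)\ge\sum_{j\ge1}H_j^{-1}(\xi_j)\qquad\text{whenever }\xi_0=\sum_{j\ge1}\xi_j.\tag{11}$$

In the same graph coordinates, define Schubert cells through $S$. For $j\ge1$, the cell $\Omega_j$ is given by $Q_{mi}=0$ for $m<i$. The cell $\Omega_0$ is given by $Q_{mi}=0$ for $m>i$. By (10), $H_j^{-1}$ is positive definite on the conormal space of $\Omega_j$ for $j\ge1$, and $H_0^{-1}$ is negative definite on that of $\Omega_0$. Inequality (11) forces these conormal spaces to be linearly independent. The complexified cells therefore meet transversally at $S$.

It follows that their translates by any element of $GL_r(\mathbb C)^{L+1}$ near the identity still meet. The elements for which the translated closures meet form a Zariski closed set, because the Grassmannian is projective. This set has nonempty interior, so it is the whole group.

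The cells of any other $\mathbf U'\in\mathcal G$, defined through any choice of SVDs, are such translates. Let $T$ lie in all their closures. By Cauchy–Binet, $e^{2v(A,T)}$ is the average of the numbers $\prod_{i\in J}\sigma_i(A)^2$, weighted by the squared moduli of the Plücker coordinates of $T$ in the right singular basis. For $j\ge1$, only sets $J\ge I_j$ (componentwise) occur on the $j$th cell and its closure. For $j=0$, only sets $J\le I_0$ occur. Hence
$$\sum_{i\in I_0}a'_{0i}\le v(U'_0,T)=\sum_{j\ge1}v(U_j',W_j'T)\le\sum_{j\ge1}\sum_{i\in I_j}a'_{ji}.$$

*Step 4: Density.* Suppose $h_\alpha$ vanishes on $\mathcal H$. Tuples with one nonidentity factor give $\alpha_j=\alpha_0$ for all $j$. The tuple with $U_1=\exp\operatorname{diag}(e_1+\dots+e_i)$, $U_2=\exp\operatorname{diag}(e_{i+1})$ and identities elsewhere gives $\alpha_{0,i+1}=\alpha_{01}$. So no Horn form vanishes identically on $\mathcal H$.

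By Step 3, applied to $\pm h$, no Horn form vanishes on a nonempty open set of simple tuples. Simple tuples are open and dense, so regular tuples are dense in $\mathcal G$. Their images are interior points of $\mathcal C$. Thus regular points are also dense in $\mathcal C$.

*Step 5: Lifting a segment.* From now on, measure changes of the $j$th factor in units of its initial norm. All points used stay within distance $C$ of the initial one, so the factor norms change by bounded ratios.

Let $\zeta(t)$, $0\le t\le1$, be a segment between regular points of $\mathcal C$ that meets at most one wall at a time. Suppose $\zeta(0)=z(\mathbf U)$. We claim that $\zeta(1)$ is realized within distance
$$C\,\|\zeta(1)-\zeta(0)\|\int_0^1\mu(\zeta(t))^{-1/2}\,dt\tag{12}$$
of $\mathbf U$. The integral is finite because the walls are met transversally.

Between walls, solve the differential equation given by $(E_j,F_j)_j=\mathcal D^\dagger\dot\zeta$. The solution persists because $z$ is proper, and Step 2 bounds its length by the corresponding part of (12). It therefore converges to a simple tuple $\mathbf U^*$ at the next wall.

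Choose a Horn form $h$ of that wall which is negative just beyond it. The segment continues in $\mathcal C$, so $h\ge0$ does not hold on $\mathcal H$. By Step 3, there are tuples arbitrarily near $\mathbf U^*$ with $h<0$. Their images lie in the next convex cell of regular points.

Restart from such a tuple, and lift the segment from its image to a fixed later point $\zeta^\circ$ of $\zeta$ in that cell. The function $\mu$ is concave on the cell, so $\mu\ge u\,\mu(\zeta^\circ)$ at parameter $u\in[0,1]$ of this connecting segment. By dominated convergence, the restart adds arbitrarily little to the bound. There are finitely many walls, and the claim follows.

*Step 6: The estimate.* First suppose that $\mathbf U$ and $z'\in\mathcal C$ are regular, with $0<\delta\le2$. Fix, once and for all, a regular $e\in\mathcal C$ with $|h(e)|\ge1$ for all $N$ Horn forms. Among the points $z(\mathbf U)+m\delta e$, $1\le m\le N+1$, each form has modulus below $\delta/2$ at most once. So at one of these points every form has modulus at least $\delta/2$.

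Perturb that point to a regular $y\in\mathcal C$ with all $|h(y)|\ge\delta/4$, such that the segments from $z(\mathbf U)$ to $y$ and from $y$ to $z'$ meet one wall at a time. Both segments have length at most $C\delta$. On each,
$$\int_0^1\mu^{-1/2}\le1+\sum_h\int_0^1|h|^{-1/2}\le1+4\sum_h|h(y)|^{-1/2}\le C\delta^{-1/2},$$
because each $h$ is affine along the segment. Step 5 gives the bound $C\sqrt\delta$.

Step 4 and compactness extend the bound to all $\mathbf U\in\mathcal G$ and $z'\in\mathcal C$ with $\delta\le1$. Subdividing segments then shows $\mathcal H=\mathcal C$. Finally, $AB=O_1B^TA^TO_2$ for suitable orthogonal $O_1,O_2$, so the singular values of adjacent factors can be exchanged. ∎

The uniformity of Lemma 1 lets us pass to singular factors. Given square factors $\mathbf U$ of $X$, form $\mathbf U^\eta$ by replacing the zero singular values in fixed SVDs by $\eta$.

**Lemma 2.** Suppose that, along a sequence $\eta\downarrow0$, there are $y^\eta\in\mathcal H$ and $N_\eta\ge1$ with
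$$\big(y^\eta-z(\mathbf U^\eta)\big)/N_\eta\to(0;d_1,\dots,d_L).$$
Then, for small $t>0$, the matrix $X$ has factorizations $\mathbf U(t)=\mathbf U+O(\sqrt t)$ with $\sigma_i(U_j(t))=e^{td_{ji}}\sigma_i(U_j)$.

*Proof:* The point $z(\mathbf U^\eta)+t(y^\eta-z(\mathbf U^\eta))/N_\eta$ lies in $\mathcal H$ by convexity. Apply Lemma 1 and take a subsequential limit as $\eta\to0$. The limit is within $O(\sqrt t)$ of $\mathbf U$ and has the required singular values. Its product $X'$ satisfies $\sigma(X')=\sigma(X)$.

The map $(O_1,O_2)\mapsto O_1XO_2$ on pairs of orthogonal matrices is a submersion onto a compact embedded orbit. Hence $X'=O_1XO_2$ with $\|O_i-\mathrm{Id}\|=O(\|X'-X\|)=O(\sqrt t)$. Absorb $O_1^T$ and $O_2^T$ into the outer factors. ∎

### B. Proof of Theorem 1

Balanced factorizations always have $\Phi=\|X\|_{w,*}$.

*Sufficiency in statement 1.* We use the classical Weyl–Horn majorization argument [16, Sec. 3.3]. Put $\phi_i=\phi$ for the factor rule and $\phi_i(t)=w(\sigma_i(X))e^t$ for the product rule. Each $\phi_i$ is convex and positive and tends to $0$ at $-\infty$. Its one-sided derivatives are therefore positive.

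Let $k_0=\operatorname{rank}X$. For $i\le k_0$, put $x_i=\log\sigma_i(X)$ and $y_i=\log s_i-x_i$. Horn's inequality $\prod_{i\le k}\sigma_i(X)\le\prod_{i\le k}s_i$ says that the partial sums of $y$ are nonnegative. The right derivatives $c_i=\phi_i'(x_i)$ are nonincreasing in $i$. For the factor rule this follows from convexity, and for the product rule from $c_i=g(\sigma_i(X))$. The AM–GM inequality, convexity and summation by parts give
$$\Phi(\mathbf U)\ge\sum_{i\le k_0}\phi_i(x_i+y_i)\ge\|X\|_{w,*}+\sum_{i\le k_0}c_iy_i\ge\|X\|_{w,*}.$$

*Necessity in statements 1 and 3.* It suffices to use $2\times2$ factors and pad them with zeros. Let $D=\operatorname{diag}(e^b,e^{-b})$ with $b>0$. As a rotation $R$ turns through a right angle, $\|DRD\|$ moves from $e^{2b}$ to $1$. Choose $R$ with $\|DRD\|=e^b$. Concatenating the pair $(D,D^{-1})$ and the triple $(DR,D,(DRD)^{-1})$ writes the identity as a product of $L$ matrices with singular values $(e^b,e^{-b})$.

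For the factor rule, scale each factor by $e^{t/L}$. Then (5) gives
$$\phi(t+Lb)+\phi(t-Lb)\ge2\phi(t),$$
so the continuous function $\phi$ is convex. If it is not strictly convex, equality holds for some $t$ and $b>0$, and we have an unbalanced minimizer.

For the product rule, take $u>v>0$ and $a_0=(\log u,\log v)$. Since $\mathcal H$ is a convex cone, it contains the point with this $a_0$ and with $a_j=a_0/L+(b,-b)$ for $j\ge1$. Then (5) gives $g(u)e^{Lb}+g(v)e^{-Lb}\ge g(u)+g(v)$. Differentiating at $b=0$ yields $g(u)\ge g(v)$.

*Statement 2.* Factoring matrices with orthonormal columns out of $U_1$ and $U_L^T$ reduces the problem to square factors. We apply Lemma 2, passing to subsequences as needed. Write $z(\mathbf U^\eta)=(a_0;a_1,\dots,a_L)$.

**Case 1: the vectors $\sigma(U_j)$ are not all equal.** Take $y^\eta=(a_0;\bar a,\dots,\bar a)$ with $\bar a=\frac1L\sum_{j\ge1}a_j$. This point lies in $\mathcal H$ by symmetry and convexity. Let $m_i$ be the number of factors with $\sigma_i(U_j)=0$.

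Suppose $0<m_i<L$ for some $i$, and take $N_\eta=|\log\eta|$. Then $d_{ji}=-m_i/L$ wherever $\sigma_i(U_j)>0$. Neither $X$ nor any $s_i$ changes, so the weights are constant under both rules. No singular value increases, and at least one decreases at a nonzero rate. This gives (6).

Otherwise every $m_i$ is $0$ or $L$. Take $N_\eta=1$, so that $d_{ji}=\bar a_i-a_{ji}$. The weights are again constant, and
$$\frac{d}{dt}\Phi(\mathbf U(t))\Big|_{t=0}=-\sum_{i:\,m_i=0}w_i\sum_{j=1}^L(a_{ji}-\bar a_i)\big(e^{La_{ji}}-e^{L\bar a_i}\big)<0 .$$

**Case 2: $\sigma(U_j)=s^{1/L}$ for every $j$.** Let $k\ge k_0$ be the common rank of the factors, and take $y^\eta=(a_0;a_0/L,\dots,a_0/L)\in\mathcal H$. All $d_j$ will equal one vector $d$, so
$$\Phi(\mathbf U(t))=\sum_{i\le k}\phi_i(\log s_i+Lt\,d_i).$$
For small $\eta$, the product $X^\eta$ of $\mathbf U^\eta$ satisfies $\sigma_r(X^\eta)\ge\eta^L$ and $X^\eta=X+O(\eta)$.

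If $k>k_0$, take $N_\eta=|\log\eta|$. The normalized differences are bounded. Any limit has $d_i=0$ for $i\le k_0$ and $d_i\le-1/L$ for $k_0<i\le k$. Positivity of the one-sided derivatives of $\phi_i$ gives (6).

If $k=k_0$, the numbers $\sigma_i(X^\eta)/\eta^L$, $i>k$, are at least $1$. Their product is bounded, because $|\det X^\eta|=\eta^{L(r-k)}\prod_{i\le k}s_i$. We may thus take $N_\eta=1$, and $Ld_i=x_i-\log s_i$ for $i\le k$. By convexity,
$$\Phi(\mathbf U(t))\le(1-t)\Phi(\mathbf U)+t\|X\|_{w,*},\tag{13}$$
which gives (6).

*Sufficiency in statement 3.* Every case except the last produced strict descent without any assumption on $\Phi(\mathbf U)$. A minimizer therefore belongs to the last case. The $\phi_i$ are now strictly convex, so (13) is strict unless $s=\sigma(X)$. Hence $\sigma(U_j)=\sigma(X)^{1/L}$ for all $j$.

If $X\ne0$, let $o_L$ be a top right singular vector of $X$, and set $o_{j-1}=U_jo_j/\|U_j\|$. Since $\|X\|=\prod_j\|U_j\|$, all the $o_j$ are unit vectors, and $(o_{j-1},o_j)$ is a top singular pair of $U_j$. Restrict each $U_j$ to a map $o_j^\perp\to o_{j-1}^\perp$ and repeat until the restrictions vanish. Completing the resulting orthonormal systems gives (2). ∎

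### C. Proofs of the Remaining Statements

*Proof of Corollary 1:* Along the factorizations in (6), with $\theta$ fixed, the loss is constant. The objective therefore falls by at least $\lambda\kappa K^{-2}\|\mathbf U(t)-\mathbf U\|^2$. Together with statement 3 of Theorem 1, this proves statement 1.

By Theorem 1, the objective of (4) is at least that of (3) at the product, with equality exactly at balanced factorizations. This proves the global part of statement 2. By continuity of the product, it also proves the "if" direction of the local part.

Conversely, let $(\mathbf U,\theta)$ be a local minimizer of (4). By statement 1, $\mathbf U$ has the form (2). Suppose that feasible points $(X^m,\theta^m)\to(X,\theta)$ have smaller values in (3). Take SVDs $X^m=P^m\Sigma^m(R^m)^T$ with $r$ columns. Along a subsequence, they converge to an SVD $X=P\Sigma R^T$.

Comparing this with $X=O_0\Sigma O_L^T$ gives an orthogonal $S$ that commutes with $\Sigma$ and satisfies $PS\Sigma=O_0\Sigma$ and $RS\Sigma=O_L\Sigma$. In (2), use $\Sigma^m$ and the frames
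$$P^m,\ O_1S^T,\ \dots,\ O_{L-1}S^T,\ R^m .$$
This gives balanced factorizations of $X^m$ that converge to $\mathbf U$. With $\theta^m$, they have smaller values in (4), a contradiction.

For statement 3, let $X'$ be any matrix near $X$, and let $X''$ be its rank-$r$ SVD truncation. Then $X''$ is near $X$, and the discarded singular values are small. Hence
$$\lambda\big(\|X'\|_{w,*}-\|X''\|_{w,*}\big)\ge\beta\sum_{i>r}\sigma_i(X')\ge\ell(X'')-\ell(X').$$
The objective at $X'$ is thus at least that at $X''$, which is at least that at $X$. ∎

*Proof of Theorem 2 and Corollary 2:* The transform is a real linear isomorphism. In its coordinates, the product constraint, the rank constraint and both penalties separate over the slices. The identity and the description of its minimizers follow slice by slice. Necessity follows from tensors with one nonzero slice, and (6) follows by moving one non-optimal slice. The proof of statements 1 and 2 of Corollary 1 then applies, with the converging balanced factorizations constructed in each slice. ∎

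## REFERENCES

[1] L. Chen, X. Jiang, X. Liu, and M. Haardt, "Reweighted low-rank factorization with deep prior for image restoration," *IEEE Trans. Signal Process.*, 2022.

[2] R. Cabral, F. De la Torre, J. P. Costeira, and A. Bernardino, "Unifying nuclear norm and bilinear factorization approaches for low-rank matrix decomposition," *ICCV*, 2013.

[3] F. Shang, J. Cheng, Y. Liu, Z.-Q. Luo, and Z. Lin, "Bilinear factor matrix norm minimization for robust PCA: Algorithms and applications," arXiv:1810.05186.

[4] C. Xu, Z. Lin, and H. Zha, "A unified convex surrogate for the Schatten-$p$ norm," *AAAI*, 2017.

[5] Y. Huang et al., "Low-rank approximation via generalized reweighted iterative nuclear and Frobenius norms," *IEEE Trans. Image Process.*, 2020.

[6] D. Driggs, S. Becker, and A. Aravkin, "Adapting regularized low rank models for parallel architectures," arXiv:1702.02241.

[7] Z. Wang and A. Jacot, "Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank," arXiv:2305.16038.

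[8] M. Valtonen Örnhag, C. Olsson, and A. Heyden, "Bilinear parameterization for differentiable rank-regularization," arXiv:1811.11088.

[9] P. Giampouras, R. Vidal, A. Rontogiannis, and B. Haeffele, "A novel variational form of the Schatten-$p$ quasi-norm," *NeurIPS*, 2020.

[10] A. Klyachko, "Random walks on symmetric spaces and inequalities for matrix spectra," *Linear Algebra Appl.*, 2000.

[11] A. Alekseev, E. Meinrenken, and C. Woodward, "Linearization of Poisson actions and singular values of matrix products," arXiv:math/0012112.

[12] H. Chen and Y. Li, "On the continuity of Schur–Horn mapping," arXiv preprint, 2024.

[13] T.-Y. Tam, "Path lifting for the Schur–Horn map," arXiv:2612.03004.

[14] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," *Math. Program.*, 2025.

[15] W. Fulton, "Eigenvalues, invariant factors, highest weights, and Schubert calculus," *Bull. Amer. Math. Soc.*, 2000.

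[16] R. A. Horn and C. R. Johnson, *Topics in Matrix Analysis*. Cambridge Univ. Press, 1991.
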